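# No-Regret Learning in Constrained Games with Noisy Feedback: Optimal Rates via Curvature and Learning Rate Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret minimization in continuous games when the players' gradients are corrupted by multiplicative noise. Hsieh, Antonakopoulos, Cevher and Mertikopoulos obtained constant regret in this model for unconstrained, variationally stable games. We allow constraints, drop variational stability, and show that the optimal regret is then governed by the curvature of each player's own action set. In every smooth convex game with compact action sets, a single uncoupled method gives regret $(9+o(1))(1+\sigma^2)(G/\kappa)\log T$ to a player whose set has curvature $\kappa$, where $G$ bounds the gradients and $\sigma$ is the relative noise level. For $\sigma\ge1$ this is optimal up to a universal factor, for each action set in dimension at least two. On $q$-uniformly convex sets with $q>2$, the method attains the optimal order $T^{(q-2)/(2q-2)}$. It needs no knowledge of the losses, the noise or the horizon, and has $O(\sqrt T)$ regret against arbitrary opponents. In variationally stable games with an interior equilibrium, its regret is constant.

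## 1 Introduction

The regret of an online learner compares its cumulative loss with that of a fixed action. Against arbitrary convex losses, the best possible guarantee after $T$ rounds has order $\sqrt T$, and gradient descent attains it [22].

Much more is possible when the losses come from a fixed game in which everyone is learning. With exact gradients, optimistic methods [18, 20] achieve logarithmic regret in general convex games [12], and constant regret in variationally stable games [15] and in all finite games [1, 17, 19]. Additive noise brings the worst case back to $\sqrt T$. Hsieh, Antonakopoulos, Cevher and Mertikopoulos [14] showed that *multiplicative* noise, whose size is proportional to the gradient, is more benign: regret stays constant if the extrapolation step is much longer than the update step.

Their theorem concerns unconstrained, variationally stable games. In such games play approaches a zero of the gradient field, so the noise dies out. It need not die out at a boundary equilibrium, or in a game where play does not converge. Both the constrained case and the removal of variational stability are left open in [14]. This paper addresses them together:

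> *How small can regret be under multiplicative noise in a general constrained game?*

**Our contributions in the context of related work.** We introduce one adaptive method, CurvOG+, and prove the following.

1. In every smooth convex game on compact sets, a player with a strongly convex action set has $O(\log T)$ regret. The leading coefficient involves neither the smoothness constant nor the number of players. For $q$-uniformly convex sets the bound is $O(T^{(q-2)/(2q-2)})$. The noise need only have finite variance.
2. These rates are optimal. In dimension at least two, logarithmic regret is attainable on a compact convex set if and only if the set is strongly convex.
3. If the game has a variationally stable equilibrium in the interior of the action space, regret is constant on arbitrary closed convex sets.
4. The same method has $O(\sqrt T)$ regret against arbitrary opponents and under additive noise.

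On $\mathbb R^d$, items 3 and 4 imply the adaptive regret theorem of [14], with an $O(\sqrt T)$ adversarial bound in place of their $O(T^{1/2+\epsilon})$. Our main result is item 1. To our knowledge, the best earlier guarantee in its setting is the adversarial bound $O(\sqrt T)$.

Curved sets are known to help a single learner when the average gradient, or the gradient at the optimum, stays away from zero [16, 21], or when hints are supplied [6, 9]. In a game we have no such guarantee, since gradients may vanish, reappear and rotate.

| Player's action set | Game | Earlier bound | CurvOG+ | Lower bound |
|---|---|---|---|---|
| $\mathbb R^d$ | stable | $O(1)$ [14] | $O(1)$ | |
| closed convex | stable, interior equilibrium | $O(\sqrt T)$ | $O(1)$ | |
| strongly convex | general | $O(\sqrt T)$ | $O(\log T)$ | $\Omega(\log T)$, every set |
| $q$-uniformly convex | general | $O(\sqrt T)$ | $O(T^{\frac{q-2}{2q-2}})$ | same order, $\ell_q$ balls |
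| polytope | general | $O(\sqrt T)$ | $O(\sqrt T)$ | $\Omega(\sqrt T)$ |

*Table 1: Self-play regret under multiplicative noise. The last three rows assume compact action sets, and the lower bounds assume dimension at least two.*

## 2 Problem Setup

**No-regret learning in games.** Each player $i\in\{1,\dots,N\}$ has a nonempty closed convex action set $\mathcal X^i\subseteq\mathbb R^{d^i}$ and a loss $\ell^i$ on $\mathcal X=\prod_i\mathcal X^i$. Write $V^i=\nabla_{x^i}\ell^i$, and let $\mathbf x_t$ be the profile played in round $t$. Norms are Euclidean unless indicated. The regret against $u\in\mathcal X^i$ is
$$\operatorname{Reg}^i_T(u)=\sum_{t=1}^T\big[\ell^i(\mathbf x_t)-\ell^i(u,\mathbf x_t^{-i})\big].$$
As in [14], we bound its expectation for fixed $u$.

**Assumption 1.** Each $\ell^i$ is convex in $x^i$. Each $V^i$ is $L$-Lipschitz and satisfies $\|V^i\|\le G$ on $\mathcal X$.

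The gradient bound is automatic on compact sets. On unbounded sets, it is also assumed by the adaptive theorem of [14].

**Oracle feedback and noise models.** Player $i$ observes only $g^i_t=V^i(\mathbf x_t)+\xi^i_t$. Let $\mathbb E_t$ denote expectation given the actions up to round $t$ and the feedback up to round $t-1$.

**Assumption 2.** $\mathbb E_t\xi^i_t=0$ and $\mathbb E_t\|\xi_t^i\|^2\le\sigma_A^2+\sigma^2\|V^i(\mathbf x_t)\|^2$.

The noise is *multiplicative* if $\sigma_A=0$. We write $m=1+\sigma^2$. No independence between players is required.

**Curvature.** A vector $n$ is *normal* to a convex set $X$ at $x\in X$ if $\langle n,x-u\rangle\ge0$ for all $u\in X$. For $q\ge2$, call $X$ *$(\kappa,q)$-curved* if every such pair satisfies
$$\langle n,x-u\rangle\ge\kappa\|n\|\,\|x-u\|^q\qquad\text{for all }u\in X. \tag{1}$$
This is the normal-cone form of uniform convexity, and every convex set satisfies it with $\kappa=0$. Let $\kappa(X)$ be the largest constant valid for $q=2$. A compact set is *strongly convex* if $\kappa(X)>0$. For example, a ball of radius $\rho$ has $\kappa(X)=1/(2\rho)$. We set
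$$\alpha=\frac{q-2}{2q-2},\qquad \chi=\mathbf 1\{q>2\},\qquad \Lambda(M)=\int_1^M s^{\alpha-1}\,ds .$$
Thus $\Lambda(M)=\log M$ if $q=2$, and $\Lambda(M)=(M^\alpha-1)/\alpha$ otherwise.

A player whose set is bounded and not a singleton can rescale it to have diameter $1$, which forces $\kappa\le1$. For $q=2$, this leaves the player's ratio $G/\kappa$ unchanged.

## 3 Optimism at the boundary: A test case, difficulties, and the method

In the unconstrained analysis of [14], an update step $\eta$ costs about $m\eta\|V\|^2$, and an extrapolation step $\gamma\gg\eta$ recovers about $\gamma\|V\|^2$. A constraint can block the recovery while leaving the cost intact.

**Example 1.** A single player has loss $-(x_1+sx_2)$ with $s$ small, and observes the second gradient coordinate with unit variance. This noise is multiplicative, because the gradient has norm at least $1$. After $t$ rounds, $s$ is known to accuracy $t^{-1/2}$. An error of this size can cost $t^{-1/2}$ per round on a square, but costs only about $1/t$ on a disc.

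This suggests two ways to pay for the noise. Extrapolation pays when there is room to move. Curvature pays when the constraint pushes back, because it lets the step size fall faster than $t^{-1/2}$. The method must combine the two without knowing which applies, and must keep the player's actions predictable for the others.

We drop the player index. The player knows a pair $(\kappa,q)$, with $\kappa\in[0,1]$, for which its set $X$ is curved. Let $\Pi$ denote Euclidean projection, and let $\operatorname{clip}$ be the projection onto the unit ball.

**CurvOG+.** Fix $z_1\in X$, and set $h_1=0$ and $a_1=\lambda_1=M_0=Q_0=1$. In round $t$:

1. Set $\eta_t=1/a_t$, $\gamma_t=\eta_t^{3/4}$ and $\beta_t=\eta_t^{1/4}$. Compute
$$y_t=\Pi_X\big(z_t-\operatorname{clip}(\gamma_th_t)\big),$$
play $x_t=z_t+\lambda_t(y_t-z_t)$, and observe $g_t$.
2. With $b_t=\sqrt{a_t^2+\|g_t\|^2}-a_t$, update the base point and record the projection residual:
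$$z_{t+1}=\Pi_X\Big(\frac{a_tz_t+b_tz_1-g_t}{a_t+b_t}\Big),\qquad n_t=a_tz_t+b_tz_1-g_t-(a_t+b_t)z_{t+1}.$$
3. Set $M_t=M_{t-1}+\|n_t\|$, $\;c_t=\kappa\|n_t\|M_t^{-\alpha}$ and $a_{t+1}=a_t+b_t+c_t$.
4. Set $h_{t+1}=(1-\beta_t)h_t+\beta_tg_t$.
5. With $\omega_t=\langle g_t,y_t-z_t\rangle$, set $Q_t=Q_{t-1}+\omega_t^2$ and $\lambda_{t+1}=\Pi_{[0,1]}(\lambda_t-\omega_t/\sqrt{Q_t})$.

Step 3 converts projection residuals into a smaller learning rate. In Step 4, the identity $\gamma_t\beta_t=\eta_t$ ensures that a new gradient moves $y_t$ only on the scale of the short step, although the extrapolation is long. Step 5 reduces the extrapolation when it is harmful.

## 4 Regret minimization under constraints

This section states the upper bounds. Their proofs are in the appendix.

**The main inequality.** Write $v_t=V^i(\mathbf x_t)$. With sums running over $t=1,\dots,T$, define
$$W=\mathbb E\sum_t\eta_t\|v_t\|^2,\qquad Z=\mathbb E\sum_t\|z_{t+1}-z_t\|^2,\qquad \Delta=\mathbb E\sum_t\|v_{t+1}-v_t\|^2 .$$

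**Lemma 1.** *Let Assumptions 1 and 2 hold with $\sigma_A=0$, and let a player run CurvOG+ against arbitrary opponents. Let $u\in X$, $R\ge\|u-z_1\|$, $K=m(R^2+17)$ and $A\ge(K+G)^4$. Then*
$$\begin{aligned}
\mathbb E\sum_t\langle v_t,x_t-u\rangle\le{}&3KA^2+2A^{-1/4}\Delta\\
&-W-\frac Z4-\frac12\,\mathbb E\sum_t\langle n_t,z_{t+1}-u\rangle\\
&+\frac{KG}2\,\mathbb E\sum_t\mathbf 1\{a_t>A\}\frac{\|n_t\|}{a_{t+1}}+\frac\chi2\,\mathbb E\Lambda(M_T).
\end{aligned}\tag{2}$$

The parameters $K$ and $A$ occur only in the analysis. The three lines of (2) play different roles.

1. The first contains the variation of the gradients, with a coefficient that can be made arbitrarily small.
2. The second is nonpositive. It is needed only for constant regret.
3. The third contains what remains of the cost of the noise. It vanishes unless the constraint is active, and Step 3 bounds its sum by $\Lambda(M_T)/\kappa$.

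**General games.** Our main result makes no stability assumption.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\sigma_A=0$, and let all action sets have diameter at most $1$. If player $i$ runs CurvOG+ with $\kappa>0$, then for arbitrary opponents and every $u\in\mathcal X^i$,*
$$\mathbb E\operatorname{Reg}^i_T(u)\le\Big(\frac{9mG}{\kappa}+\frac\chi2\Big)\Lambda\big(1+\sqrt m\,GT\big)+56m\,\Delta^{8/9}+54m(18m+G)^8. \tag{3}$$
*If all players run CurvOG+, then $\Delta\le CNL^2(1+\log T)$, with $C$ polynomial in $G$ and $\sigma$. Consequently:*

*(a) If $q=2$, then*
$$\mathbb E\operatorname{Reg}^i_T(u)\le\frac{9(1+\sigma^2)G}{\kappa}\log T+O\big((\log T)^{8/9}\big).$$

*(b) If $q>2$, then $\mathbb E\operatorname{Reg}^i_T(u)=O\big(T^{(q-2)/(2q-2)}\big)$.*

The opponents' sets need not be curved. Nor must the opponents use CurvOG+: the proof of (a) and (b) needs only $\mathbb E\sum_t\|x^j_{t+1}-x^j_t\|^2=O(\log T)$ for $j\ne i$. This holds, for instance, for projected gradient descent with step $1/\sqrt t$.

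**Constant regret.** When the constraints are inactive at a stable equilibrium, the dependence on the horizon disappears.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\sigma_A=0$. Suppose that some $\mathbf x_\star\in\mathcal X$ satisfies*
$$\sum_i\langle V^i(\mathbf x),x^i-x^i_\star\rangle\ge0\qquad\text{for all }\mathbf x\in\mathcal X,$$
*and that each $\mathcal X^i$ contains the ball of radius $r>0$ around $x_\star^i$. If all players run CurvOG+, then $\mathbb E\operatorname{Reg}^i_T(u)$ is bounded, uniformly in $T$, by a polynomial in $N$, $L$, $G$, $\sigma$, $1/r$, $\|\mathbf z_1-\mathbf x_\star\|$ and $\|z_1^i-u\|$.*

Here the sets may be unbounded and $\kappa$ may be zero.

**Arbitrary opponents.** The last guarantee also covers additive noise.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let player $i$ run CurvOG+. Suppose that $\mathcal X^i$ is bounded, or that the player's noise is almost surely bounded by a constant. Then, for arbitrary opponents and every $u\in\mathcal X^i$, $\mathbb E\operatorname{Reg}^i_T(u)=O(\sqrt T)$.*

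## 5 Lower bounds

Fix $G,\sigma>0$. Let $\mathcal R_T(X)$ be the minimax expected regret of a single player on $X$, over fixed linear losses with gradient norm at most $G$ and bounded multiplicative noise of level $\sigma$. The player may know $X,G,\sigma$ and $T$. These instances are variationally stable, and adding players with zero losses turns them into $N$-player games.

**Theorem 3.** *Let $X\subset\mathbb R^d$, $d\ge2$, be compact and convex with more than one point.*

*(a) With the convention $1/0=\infty$,*
$$\liminf_{T\to\infty}\frac{\mathcal R_T(X)}{\log T}\ge2^{-16}\,\frac{\sigma^2G}{\kappa(X)}.$$

*(b) If $X$ is an $\ell_q$ ball with $2<q<\infty$, then $X$ is $(\kappa,q)$-curved for some $\kappa>0$, and $\mathcal R_T(X)=\Omega(T^{(q-2)/(2q-2)})$.*

*(c) If the boundary of $X$ contains a segment, then $\mathcal R_T(X)=\Omega(\sqrt T)$.*

Thus the constant regret of [14] does not extend to any such set without a further assumption, like the one in Theorem 2. For $\sigma\ge1$, Theorems 1(a) and 3(a) place the optimal coefficient of $\log T$ between $2^{-16}$ and $18$ times $\sigma^2G/\kappa(X)$. To leading order, and up to this universal factor, self-play in a general game is no harder than minimizing one linear function over the player's own set.

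## 6 Concluding remarks

Under multiplicative noise, curvature of the action set can replace both variational stability and the absence of constraints, at a logarithmic cost that cannot be avoided.

Our bounds hold in expectation against a fixed comparator, and we have not optimized their constants. We do not study convergence of the trajectory. Unlike the tuned methods of [14], CurvOG+ is analyzed only for bounded gradients. It would also be useful to remove the player's need to know the curvature of its own set.

## References

[1] O. Abbadi, R. Laraki, P. Mertikopoulos. Constant regret in general games via higher-order optimism. arXiv:2609.04113, 2026.

[2] J. Abernethy, K. A. Lai, K. Y. Levy, J.-K. Wang. Faster rates for convex-concave games. COLT, 2018.

[3] K. Antonakopoulos, T. Pethick, A. Kavis, P. Mertikopoulos, V. Cevher. Sifting through the noise: Universal first-order methods for stochastic variational inequalities. NeurIPS, 2021.

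[4] T. Lin, Z. Zhou, P. Mertikopoulos, M. I. Jordan. Finite-time last-iterate convergence for multi-agent learning in games. ICML, 2020.

[5] P. Bartlett, E. Hazan, A. Rakhlin. Adaptive online gradient descent. NeurIPS, 2007.

[6] A. Bhaskara, A. Cutkosky, R. Kumar, M. Purohit. Online learning with imperfect hints. ICML, 2020.

[7] Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. Explore aggressively, update conservatively: Stochastic extragradient methods with variable stepsize scaling. NeurIPS, 2020.

[8] A. Cutkosky. Combining online learning guarantees. COLT, 2019.

[9] O. Dekel, A. Flajolet, N. Haghtalab, P. Jaillet. Online learning with a hint. NeurIPS, 2017.

[10] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.

[11] H. Fang, N. Harvey, V. Portella, M. Friedlander. Online mirror descent and dual averaging: Keeping pace in the dynamic case. ICML, 2020.

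[12] G. Farina, I. Anagnostides, H. Luo, C.-W. Lee, C. Kroer, T. Sandholm. Near-optimal no-regret learning dynamics for general convex games. NeurIPS, 2022.

[13] M. Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Mathematical Programming, 1992.

[14] Y.-G. Hsieh, K. Antonakopoulos, V. Cevher, P. Mertikopoulos. No-regret learning in games with noisy feedback: Faster rates and adaptivity via learning rate separation. arXiv:2206.06015, 2022.

[15] Y.-G. Hsieh, K. Antonakopoulos, P. Mertikopoulos. Adaptive learning in continuous games: Optimal regret bounds and convergence to Nash equilibrium. COLT, 2021.

[16] R. Huang, T. Lattimore, A. György, C. Szepesvári. Following the leader and fast rates in linear prediction: Curved constraint sets and other regularities. arXiv:1702.03040, 2017.

[17] M. Liu, G. Farina, A. Ozdaglar. Constant individual regret in general games. arXiv:2608.31166, 2026.

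[18] A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS, 2013.

[19] A. Soleymani, G. Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976, 2026.

[20] V. Syrgkanis, A. Agarwal, H. Luo, R. Schapire. Fast convergence of regularized learning in games. NeurIPS, 2015.

[21] T. Tsuchiya, S. Ito. Fast rates in stochastic online convex optimization by exploiting the curvature of feasible sets. NeurIPS, 2024.

[22] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

# Appendix

## A Prelude

Appendix B records the origin of the ingredients, and Appendix C collects elementary facts. Appendix D analyzes the components of CurvOG+. Appendix E proves the results of Section 4, and Appendix F proves Theorem 3.

## B Further Related Work

Multiplicative noise was studied for unconstrained cocoercive problems in [3, 4]. Strongly convex sets were used to accelerate zero-sum dynamics with exact feedback in [2].

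Several parts of CurvOG+ are borrowed. Learning rate separation comes from [7, 14]. The increment $b_t$ is of AdaGrad type [10], and the pull toward $z_1$ is the stabilization of [11]. Adding observed curvature to an inverse step size goes back to [5], where the curvature is that of the losses. Discounted predictors appear in [20, 17, 1], and learning a scalar weight for a hint follows [8]. The function $\varphi$ below is Fukushima's regularized gap [13]. Summing regrets at a stable point, as in Theorem 2, is the argument of [15, 14]. The main new step is Lemma 7, which charges blocked extrapolation to the projection residuals that drive Step 3.

For a single learner, Huang et al. [16] proved logarithmic regret on strongly convex sets under a growth condition, with a matching lower bound on ellipses. Our hard instances are modeled on theirs, and Theorem 3(a) extends their lower bound to every compact convex set. The exponent $(q-2)/(2q-2)$ appears in the lower bound of [6], and with extra logarithms in the i.i.d. upper bound of [21]. Parts (b) and (c) of Theorem 3 are standard two-point arguments, included to confirm these rates in our noise model.

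## C Technical Details and Notations

We fix a player and write $\delta_t=v_{t+1}-v_t$ and $\varepsilon_t=h_t-v_t$. The quantities $z_t,y_t,h_t,a_t,\lambda_t,v_t$ are determined before $g_t$ is drawn. The sequence $a_t\ge1$ is nondecreasing.

Since $\|z_{t+1}-z_1\|\le\|z_t-z_1\|+1$ and $\mathbb E_t\|g_t\|^2$ is bounded, all expectations below are finite. Convexity and unbiasedness give
$$\mathbb E\operatorname{Reg}_T(u)\le\mathbb E\sum_t\langle v_t,x_t-u\rangle=\mathbb E\sum_t\big[\langle g_t,z_t-u\rangle+\lambda_t\omega_t\big]. \tag{4}$$

The vector $n_t$ is normal to $X$ at $z_{t+1}$. Because $(a_tz_t+b_tz_1)/(a_t+b_t)\in X$, we have $\|n_t\|\le\|g_t\|$. The definitions also give
$$b_t\le\min\{\|g_t\|,\tfrac12\eta_t\|g_t\|^2\},\qquad a_{t+1}-a_t\le2\|g_t\|,\qquad\|y_t-z_t\|\le\min\{1,\gamma_t\|h_t\|\}, \tag{5}$$
$$z_{t+1}-z_t=-\eta_t\big(g_t+n_t+b_t(z_{t+1}-z_1)\big). \tag{6}$$

By convexity, $\|h_{t+1}\|^2\le(1-\beta_t)\|h_t\|^2+\beta_t\|g_t\|^2$. Multiplying by the nonincreasing weight $\eta_t^k/\beta_t$ and summing yields
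$$\sum_t\eta_t^k\|h_t\|^2\le\sum_t\eta_t^k\|g_t\|^2\qquad(k=1,2). \tag{7}$$

Comparison with an integral, together with $\alpha<1/2$, gives
$$\sum_t\|n_t\|M_t^{\alpha-1}\le\Lambda(M_T)\le2\Big(\sum_t\|n_t\|\Big)^{1/2}. \tag{8}$$
Finally, $a_{t+1}\ge1+\kappa(M_t-1)M_t^{-\alpha}\ge\kappa M_t^{1-\alpha}$, so for $\kappa>0$,
$$\sum_t\frac{\|n_t\|}{a_{t+1}}\le\frac{\Lambda(M_T)}\kappa. \tag{9}$$

## D Preliminary Analysis for CurvOG+

### D.1 Inequalities for Arbitrary Feedback

Let $\psi_t=\langle g_t,z_t-z_{t+1}\rangle-\frac{a_t}2\|z_{t+1}-z_t\|^2$.

**Lemma 2 (Base sequence).** *For $u\in X$ and $R\ge\|u-z_1\|$,*
$$\sum_t\langle g_t,z_t-u\rangle\le\frac{R^2}2+\sum_t\Big[\psi_t+\frac{b_t}2\big(R^2-\|z_{t+1}-z_1\|^2\big)-\frac12\langle n_t,z_{t+1}-u\rangle\Big]+\frac\chi2\Lambda(M_T).$$

*Proof.* Put $d_t=\|z_t-u\|$. Pair (6) with $a_t(z_{t+1}-u)$ and use $a_t+b_t=a_{t+1}-c_t$. This gives the identity
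$$\begin{aligned}\langle g_t,z_t-u\rangle={}&\frac{a_t}2d_t^2-\frac{a_{t+1}}2d_{t+1}^2+\psi_t+\frac{b_t}2\big(d_1^2-\|z_{t+1}-z_1\|^2\big)\\&+\frac{c_t}2d_{t+1}^2-\langle n_t,z_{t+1}-u\rangle .\end{aligned}$$
We claim that
$$c_td_{t+1}^2\le\langle n_t,z_{t+1}-u\rangle+\chi\|n_t\|M_t^{\alpha-1}.$$
For $q=2$ this is (1). Let $q>2$. If $d_{t+1}\ge M_t^{-1/(2q-2)}$, then $M_t^{-\alpha}\le d_{t+1}^{q-2}$ and (1) applies again. Otherwise,
$$c_td_{t+1}^2\le\|n_t\|M_t^{-\alpha-1/(q-1)}=\|n_t\|M_t^{\alpha-1}.$$
Summing the identity and using (8) finishes the proof. ∎

**Lemma 3 (Extrapolation weight).** *For $\lambda\in[0,1]$, we have $\sum_t(\lambda_t-\lambda)\omega_t\le\frac32\sqrt{Q_T}$. Moreover, $\sum_t(\lambda_{t+1}-\lambda_t)^2\le\log Q_T$.*

*Proof.* Since projection is nonexpansive,
$$(\lambda_t-\lambda)\omega_t\le\frac{\sqrt{Q_t}}2\big[(\lambda_t-\lambda)^2-(\lambda_{t+1}-\lambda)^2\big]+\frac{\omega_t^2}{2\sqrt{Q_t}}.$$
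The first terms sum to at most $\sqrt{Q_T}/2$, and the last term is at most $\sqrt{Q_t}-\sqrt{Q_{t-1}}$. For the second claim, $(\lambda_{t+1}-\lambda_t)^2\le\omega_t^2/Q_t\le\log(Q_t/Q_{t-1})$. ∎

### D.2 Inequalities under Multiplicative Noise

In this subsection, Assumptions 1 and 2 hold with $\sigma_A=0$, so $\mathbb E_t\|g_t\|^2\le m\|v_t\|^2$. By (5), (7) and $\gamma_t^2\le\eta_t$,
$$\mathbb EQ_T\le1+mG^2\,\mathbb E\sum_t\eta_t\|h_t\|^2\le1+m^2G^2W. \tag{10}$$

**Lemma 4 (Rounds with a large step).** *Let $A_0=\max\{1,mG\}$. For every $A\ge A_0$,*
$$\mathbb E\sum_t\mathbf 1\{a_t\le A\}\|v_t\|^2\le4A^2.$$
*Moreover, $U:=\mathbb E\sum_t\eta_t^2\|v_t\|^2\le4A_0^2+16\lceil\log_2T\rceil+1$.*

*Proof.* We have $a_{t+1}^2\ge a_t^2+\|g_t\|^2$. Treating the last round with $a_t\le A$ separately, we get
$$\sum_t\mathbf 1\{a_t\le A\}\min\{\|g_t\|,A\}^2\le2A^2.$$
Since $\min\{x,A\}\ge x-x^2/(4A)$ for $x\ge0$,
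$$\mathbb E_t\min\{\|g_t\|,A\}\ge\|v_t\|-\frac{m\|v_t\|^2}{4A}\ge\frac34\|v_t\|.$$
Jensen's inequality now proves the first claim, as $32/9\le4$.

For the second, the rounds with $a_t\le A_0$ contribute at most $4A_0^2$ to $U$. By the first claim, each range $2^{k-1}A_0<a_t\le2^kA_0$ contributes at most $16$. The rounds with $a_t>TA_0$ contribute at most $1$ in total. ∎

**Lemma 5 (Movement).** *The quantity $P=\mathbb E\sum_t\|x_{t+1}-x_t\|^2$ satisfies*
$$P\le5Z+5\,\mathbb E\log Q_T+(10m+20m^2G^2)U.$$

*Proof.* The maps $\Pi_X$ and $\operatorname{clip}$ are nonexpansive, and $\|y_t-z_t\|\le1$. Hence
$$\|x_{t+1}-x_t\|\le\|z_{t+1}-z_t\|+|\lambda_{t+1}-\lambda_t|+\|\gamma_{t+1}h_{t+1}-\gamma_th_t\|.$$
The last vector equals $\gamma_{t+1}\beta_t(g_t-h_t)-(\gamma_t-\gamma_{t+1})h_t$. By (5),
$$\gamma_t-\gamma_{t+1}\le\tfrac34a_t^{-7/4}(a_{t+1}-a_t)\le2\eta_t\|g_t\|,$$
so its norm is at most $\eta_t\|g_t\|+\eta_t\|h_t\|+2\eta_t\|g_t\|\|h_t\|$. Bound the square of the resulting five-term sum by five times the sum of squares. Then apply Lemma 3, the bound $\mathbb E_t\|g_t\|^2\le m\|v_t\|^2\le mG^2$, and (7) with $k=2$. ∎

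**Lemma 6 (Prediction error).** *For $A\ge A_0$,*
$$\frac12\,\mathbb E\sum_t\gamma_t\|\varepsilon_t\|^2\le\sigma^2W+A^{-1/4}\Delta+16A^2+\frac52G^2.$$

*Proof.* We have $\varepsilon_{t+1}=(1-\beta_t)\varepsilon_t+\beta_t\xi_t-\delta_t$. Young's inequality separates $\delta_t$, which may depend on $\xi_t$:
$$\|\varepsilon_{t+1}\|^2\le(1+\beta_t)\|(1-\beta_t)\varepsilon_t+\beta_t\xi_t\|^2+(1+1/\beta_t)\|\delta_t\|^2 .$$
Therefore
$$\mathbb E_t\|\varepsilon_{t+1}\|^2\le(1-\beta_t)\|\varepsilon_t\|^2+2\sigma^2\beta_t^2\|v_t\|^2+\frac2{\beta_t}\mathbb E_t\|\delta_t\|^2 .$$
Multiply by the predictable nonincreasing weight $\eta_t^{1/2}$ and sum. Since $\varepsilon_1=-v_1$,
$$\mathbb E\sum_t\gamma_t\|\varepsilon_t\|^2\le G^2+2\sigma^2W+2\,\mathbb E\sum_t\eta_t^{1/4}\|\delta_t\|^2 .$$
In the last expectation, the rounds with $a_t>A$ contribute at most $A^{-1/4}\Delta$. The other rounds form an initial interval, on which $\sum\|\delta_t\|^2\le4\sum\|v_t\|^2+2G^2$. By Lemma 4, they contribute at most $16A^2+2G^2$. ∎

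For $z\in X$ and $s>0$, the gain available to an extrapolation step of length $s$ is measured by
$$\varphi_s(z,v)=\max_{p\in X}\Big\{\langle v,z-p\rangle-\frac{\|z-p\|^2}{2s}\Big\}=\frac s2\|v\|^2-\frac{\operatorname{dist}(z-sv,X)^2}{2s}.$$
This quantity is nonnegative and nondecreasing in $s$. Near the boundary, it can fall far below $s\|v\|^2/2$ even in a round where $n_t=0$. The next lemma shows that the residuals cover this shortfall over time.

**Lemma 7 (Blocked extrapolation).** *Let $K\ge1$ and $\phi_t=\varphi_{K\eta_t}(z_t,v_t)$. Then*
$$\frac K4\eta_t\|v_t\|^2-\phi_t\le\frac K2\,\mathbb E_t\Big[\phi_t-\phi_{t+1}+G\eta_t\big(\|n_t\|+b_t\|z_{t+1}-z_1\|\big)+K^2\eta_t\|\delta_t\|^2\Big].$$

*Proof.* Put $s=K\eta_t$, $p=\Pi_X(z_t-sv_t)$ and $\nu=(z_t-sv_t-p)/s$. All three are determined before $g_t$ is drawn. We have $\|\nu\|\le\|v_t\|\le G$ and $\phi_t=\frac s2(\|v_t\|^2-\|\nu\|^2)$. The vector $\nu$ is normal at $p$, and $z_t-p=s(\nu+v_t)$. Hence
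$$\langle\nu,v_t\rangle\le-\|\nu\|^2=-\|v_t\|^2+2\phi_t/s .$$

The squared distance to $X$ is convex, so $\varphi_s(\cdot,v_t)$ is concave. Its gradient at $z_t$ is $-\nu$. By (6),
$$\begin{aligned}\mathbb E_t\varphi_s(z_{t+1},v_t)&\le\phi_t+\eta_t\,\mathbb E_t\langle\nu,g_t+n_t+b_t(z_{t+1}-z_1)\rangle\\
&\le\phi_t-\eta_t\|v_t\|^2+\frac{2\phi_t}K+G\eta_t\,\mathbb E_t\big[\|n_t\|+b_t\|z_{t+1}-z_1\|\big].\end{aligned}$$

Next, $\nabla_v\varphi_s(z,v)=z-\Pi_X(z-sv)$ is $s$-Lipschitz in $v$ and has norm at most $s\|v\|$. Using also $K\eta_{t+1}\le s$,
$$\begin{aligned}\phi_{t+1}&\le\varphi_s(z_{t+1},v_t)+s\|v_t\|\|\delta_t\|+\frac s2\|\delta_t\|^2\\&\le\varphi_s(z_{t+1},v_t)+\frac{\eta_t}2\|v_t\|^2+K^2\eta_t\|\delta_t\|^2 .\end{aligned}$$
Combine the last two displays and multiply by $K/2$. ∎

## E Regret Analysis

### E.1 Proof of Lemma 1

Write $I_t=\mathbf 1\{a_t>A\}$. Note that $A\ge\max\{A_0,KG,K^2G^2,K^4\}$ and $A^{3/4}\ge G$. We split the summand on the right of (4) as
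$$\langle g_t,z_t-u\rangle+(\lambda_t-1)\omega_t+\omega_t .$$

*Step 1: the base sequence.* In Lemma 2, use $\psi_t\le\eta_t\|g_t\|^2-\frac14\|z_{t+1}-z_t\|^2$ and $b_t\le\eta_t\|g_t\|^2/2$. With $B=\mathbb E\sum_tb_t\|z_{t+1}-z_1\|^2$, this gives
$$\begin{aligned}\mathbb E\sum_t\langle g_t,z_t-u\rangle\le{}&\frac{R^2}2+m\Big(1+\frac{R^2}4\Big)W-\frac Z4-\frac B2\\&-\frac12\mathbb E\sum_t\langle n_t,z_{t+1}-u\rangle+\frac\chi2\mathbb E\Lambda(M_T).\end{aligned} \tag{11}$$

*Step 2: the extrapolation weight.* By Lemma 3, Jensen's inequality and (10),
$$\mathbb E\sum_t(\lambda_t-1)\omega_t\le\frac32\big(1+mG\sqrt W\big)\le\frac32+mG^2+mW. \tag{12}$$

*Step 3: one extrapolation.* We claim that
$$\mathbb E_t\omega_t=\langle v_t,y_t-z_t\rangle\le\frac{\gamma_t}2\|\varepsilon_t\|^2-I_t\phi_t+\frac32(1-I_t)\|v_t\|^2 .$$
If $I_t=0$, this follows from $\|y_t-z_t\|\le\gamma_t(\|v_t\|+\|\varepsilon_t\|)$ and $\gamma_t\le1$.

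If $I_t=1$, then $\gamma_t\|v_t\|\le1$, so $h'=\operatorname{clip}(\gamma_th_t)/\gamma_t$ satisfies $\|h'-v_t\|\le\|\varepsilon_t\|$. For every $p\in X$, the projection inequality for $y_t$ gives
$$2\gamma_t\langle h',y_t-p\rangle\le\|z_t-p\|^2-\|y_t-p\|^2 .$$
By Young's inequality,
$$\langle v_t,y_t-p\rangle\le\frac{\|z_t-p\|^2}{2\gamma_t}+\frac{\gamma_t}2\|\varepsilon_t\|^2 .$$
Add $\langle v_t,p-z_t\rangle$ and minimize over $p$. The right side becomes $-\varphi_{\gamma_t}(z_t,v_t)+\gamma_t\|\varepsilon_t\|^2/2$. Since $\gamma_t\ge K\eta_t$, the claim follows.

Summing the claim and applying Lemmas 4 and 6,
$$\mathbb E\sum_t\omega_t\le\sigma^2W+A^{-1/4}\Delta+22A^2+\frac52G^2-\mathbb E\sum_tI_t\phi_t . \tag{13}$$

*Step 4: the total gain.* Multiply Lemma 7 by the predictable indicator $I_t$, sum, and take expectations. The resulting terms are bounded as follows.

- By Lemma 4, $\mathbb E\sum_tI_t\eta_t\|v_t\|^2\ge W-4A^2$.
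- The indicator $I_t$ is nondecreasing, and $0\le\phi_t\le K\eta_tG^2/2$. Hence $\frac K2\sum_tI_t(\phi_t-\phi_{t+1})\le K^2G^2/(4A)\le1$.
- By (5), $\eta_t\|n_t\|\le\|n_t\|/a_{t+1}+2\eta_t^2\|g_t\|^2$. Since $KG\eta_tI_t\le1$, the second summand contributes at most $mW$.
- By $KG\eta_tI_t\le1$ and $x\le x^2+1/4$, the terms containing $b_t$ contribute at most $B/2+\frac18\mathbb E\sum_tb_t\le B/2+mW/16$.
- The terms containing $\delta_t$ contribute at most $K^3\Delta/(2A)\le A^{-1/4}\Delta$.

Together these give
$$-\mathbb E\sum_tI_t\phi_t\le\Big(\frac{17m}{16}-\frac K4\Big)W+KA^2+1+\frac B2+A^{-1/4}\Delta+\frac{KG}2\mathbb E\sum_tI_t\frac{\|n_t\|}{a_{t+1}}. \tag{14}$$

Now add (11)–(14). The terms in $B$ cancel. The coefficient of $W$ is
$$m\Big(1+\frac{R^2}4\Big)+m+(m-1)+\frac{17m}{16}-\frac{m(R^2+17)}4=-1-\frac{3m}{16}\le-1.$$
The constants sum to $(K+22)A^2+R^2/2+5/2+(m+5/2)G^2\le3KA^2$. This proves (2). ∎

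### E.2 Proof of Theorem 1

Apply Lemma 1 with $R=1$, $K=18m$ and $A=\max\{(18m+G)^4,\Delta^{4/9}\}$. The first line of (2) is at most $54m(18m+G)^8+56m\Delta^{8/9}$, and the second is nonpositive. By (9), the third is at most $(9mG/\kappa+\chi/2)\,\mathbb E\Lambda(M_T)$. The function $\Lambda$ is concave and increasing, and $\mathbb EM_T\le1+\sqrt m\,GT$. Jensen's inequality therefore gives (3).

Now consider any player $j$ who runs CurvOG+ on a set of diameter at most $1$. Nonexpansiveness of the projection and (5) give
$$\|z_{t+1}-z_t\|\le\frac{b_t\|z_1-z_t\|+\|g_t\|}{a_t+b_t}\le2\eta_t\|g_t\|,$$
so $Z^j\le4mU^j$. Also $|\omega_t|\le\|g_t\|$, so $\mathbb E\log Q_T\le\log(1+mG^2T)$. Lemmas 4 and 5 then yield
$$P^j\le(30m+20m^2G^2)\big(4A_0^2+16\lceil\log_2T\rceil+1\big)+5\log(1+mG^2T).$$
By Lipschitz continuity, $\Delta^i\le L^2\sum_jP^j$. This is the stated bound on $\Delta$, and (a) and (b) follow from (3). ∎

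### E.3 Proof of Theorem 2

Let $R$ bound $\|z_1^i-u\|$ and every $\|z^j_1-x^j_\star\|$. Set
$$K=m(R^2+17),\qquad C_0=10m+25m^2G^2,$$
$$A=\max\{(K+G)^4,\;2KG/r,\;(16NL^2C_0)^4\},\qquad C_1=3KA^2+2/r .$$
Lemma 5, together with (10), $\log Q\le Q-1$ and $U\le W$, gives $P^j\le C_0(W^j+Z^j)$. Hence
$$2A^{-1/4}\sum_j\Delta^j\le2A^{-1/4}NL^2\sum_jP^j\le\frac18\sum_j(W^j+Z^j). \tag{15}$$

Let $Y^j=\mathbb E\sum_t\|n^j_t\|$. By (8), the third line of (2) is at most
$$\frac{KG}{2A}Y^j+\sqrt{Y^j}\le\frac{3r}8Y^j+\frac2r. \tag{16}$$
If $n\neq0$ is normal to $\mathcal X^j$ at $z$, testing it against $x^j_\star+rn/\|n\|\in\mathcal X^j$ gives $\langle n,z-x^j_\star\rangle\ge r\|n\|$.

Apply (2) to each player $j$ with comparator $x_\star^j$, and sum over $j$. The left side is nonnegative by variational stability. With (15) and (16), we obtain
$$\frac18\sum_j(W^j+Z^j+rY^j)\le NC_1 .$$
Finally, apply (2) to player $i$ with comparator $u$, and drop its second line. By (15) and (16),
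$$\mathbb E\operatorname{Reg}^i_T(u)\le C_1+\frac18\sum_j(W^j+Z^j)+\frac{3r}8Y^i\le(3N+1)C_1. \qquad∎$$

### E.4 Proof of Proposition 1

Let $D$ bound either the diameter of $X$ or all the norms $\|g_t\|$. Put $S_t=1+\sum_{s\le t}\|g_s\|^2$. Since $a_t\ge\sqrt{S_{t-1}}$ and $b_t$ is nonincreasing in $a_t$, we have $b_t\le\sqrt{S_t}-\sqrt{S_{t-1}}$.

If $\|g_t\|\le a_t$, then
$$\psi_t\le\frac{\|g_t\|^2}{2a_t}=\frac{b_t(2a_t+b_t)}{2a_t}\le2b_t .$$
If $\|g_t\|>a_t$, then $b_t\ge\|g_t\|/3$, and either meaning of $D$ gives $\psi_t\le D\|g_t\|\le3Db_t$.

Combine Lemma 2, Lemma 3 with $\lambda=0$, inequality (8), and $Q_T\le S_T$:
$$\sum_t\langle g_t,x_t-u\rangle\le\Big(\frac{\|u-z_1\|^2}2+3D+4\Big)\sqrt{S_T}+\Big(\sum_t\|g_t\|\Big)^{1/2}.$$
Since $\mathbb E\|g_t\|^2\le mG^2+\sigma_A^2$, Jensen's inequality and (4) finish the proof. ∎

## F Lower Bound Analysis

### F.1 The Instances

Let $w_0=\min\{1,\sigma\}/4$, and fix orthonormal vectors $e,f$. For $|s|\le2w_0$, consider the loss and feedback
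$$\ell_s(x)=-\frac G2\langle e+sf,x\rangle,\qquad g_t=-\frac G2(e+\zeta_tf),$$
where the $\zeta_t\in\{-\sigma,\sigma\}$ are independent with mean $s$. The gradient norm lies in $[G/2,G]$ and the noise variance is at most $\sigma^2G^2/4$, so the instance is admissible.

Define the convex function $H(s)=\max_{x\in X}\langle e+sf,x\rangle$. Playing $x$ incurs regret $\frac G2\big(H(s)-\langle e+sf,x\rangle\big)$.

Let $P^t_s$ be the law of $\zeta=(\zeta_1,\dots,\zeta_t)$, and put $\rho_t=\sigma/(4\sqrt t)$. For one sample, the Kullback–Leibler divergence between parameters $s$ and $s'$ is at most the chi-square divergence, which is at most $\frac43(s-s')^2/\sigma^2$. By Pinsker's inequality,
$$\sum_\zeta\min\{P^t_s(\zeta),P^t_{s'}(\zeta)\}\ge\frac12\qquad\text{whenever }|s-s'|\le2\rho_t . \tag{17}$$

### F.2 Proof of Theorem 3(a)

Let $\mu=\mu_{e,f}$ be the nonnegative measure $H''$. Define
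$$\Theta=\sup\Big\{\frac{\mu_{e,f}([-w,w])}w:\ e,f\text{ orthonormal},\ 0<w\le w_0\Big\}.$$
The result follows from the next two lemmas, because $512\cdot104<2^{16}$.

**Lemma 8.** $\liminf_T\mathcal R_T(X)/\log T\ge\sigma^2G\,\Theta/512$.

*Proof.* Fix $e,f,w$, and draw $s$ uniformly from $[-2w,2w]$. Let $\hat s$ be its posterior mean after $t$ observations. The Bayes regret of any algorithm in round $t+1$ is at least $\frac G2\mathbb E[H(s)-H(\hat s)]$.

On $[-2w,2w]$, the function $H$ is an affine function plus $\int_{(-2w,2w)}(s-c)_+\,\mu(dc)$. Hence $\mathbb E[H(s)-H(\hat s)]=\int k_t\,d\mu$, where
$$k_t(c)=\mathbb E(s-c)_+-\mathbb E(\hat s-c)_+=\mathbb E\min\big\{\mathbb E[(s-c)_+\mid\zeta],\ \mathbb E[(c-s)_+\mid\zeta]\big\}\ge0 .$$
If $|c|\le w$ and $\rho_t\le w$, then (17) gives
$$k_t(c)\ge\frac1{4w}\int_0^{\rho_t}\rho\sum_\zeta\min\{P^t_{c+\rho}(\zeta),P^t_{c-\rho}(\zeta)\}\,d\rho\ge\frac{\rho_t^2}{16w}=\frac{\sigma^2}{256\,wt}.$$
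Integrate over $c\in[-w,w]$, sum over $t<T$, divide by $\log T$, and let $T\to\infty$. Then take the supremum over $e,f,w$. ∎

**Lemma 9.** *If $\Theta<\infty$, then $\Theta>0$ and $\kappa(X)\ge1/(104\,\Theta)$.*

This is a form of the classical duality between strong convexity of a set and smoothness of its support function. We include a proof.

*Proof.* Let $e,e'$ be unit vectors with $\|e-e'\|\le\epsilon$, where $0<\epsilon\le w_0/4$. Let $x$ and $x'$ maximize $\langle e,\cdot\rangle$ and $\langle e',\cdot\rangle$ over $X$. Write $x'-x=-\theta e+\tau f$, where $\theta,\tau\ge0$ and $f$ is a unit vector orthogonal to $e$. Then
$$\theta\le\langle e-e',x-x'\rangle\le\epsilon\|x-x'\|,$$
and so $\tau\ge\frac34\|x-x'\|$.

Since $\langle f,x\rangle\in\partial H(0)$, the choice $s=4\epsilon$ gives
$$2\epsilon\|x-x'\|\le s\tau-\theta\le H(s)-H(0)-s\langle f,x\rangle\le s\,\mu([0,s])\le16\,\Theta\epsilon^2 .$$
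Thus $\|x-x'\|\le8\Theta\epsilon$, and in particular the maximizer $x(e)$ is unique. Chaining along great circles shows that $e\mapsto x(e)$ is $\Gamma$-Lipschitz with $\Gamma=13\,\Theta\ge4\pi\Theta$. This map is not constant, because $X$ has two points. Hence $\Theta>0$.

Now let $e$ be a unit normal at $x$, so that $x=x(e)$, and let $u\in X$. Put $s=1/(4\Gamma)$. Let $e'$ be the normalization of $e+s(u-x)$, or let $e'=e$ if that vector is zero. Then $\|e'-e\|\le2s\|u-x\|$, and
$$0\le\langle e+s(u-x),\,x(e')-u\rangle\le\langle e,x-u\rangle+2\Gamma s^2\|u-x\|^2-s\|u-x\|^2 .$$
Therefore $\langle e,x-u\rangle\ge\|x-u\|^2/(8\Gamma)$, as claimed. ∎

### F.3 Proof of Theorem 3(b) and (c)

Take $s=\pm\rho_T$, with $T$ large enough that $\rho_T\le2w_0$. Put
$$D_T=H(\rho_T)+H(-\rho_T)-2H(0).$$
The regrets of any action in the two instances are nonnegative and sum to at least $GD_T/2$. By (17), the two expected regrets sum to at least $GD_T/4$ in every round. Hence $\mathcal R_T(X)\ge GTD_T/8$.

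For (c), let $e$ be a unit normal at the midpoint of the segment, and let $f$ be the direction of the segment. Every point of the segment maximizes $\langle e,\cdot\rangle$. So $D_T$ is at least $\rho_T$ times the length of the segment, and $\mathcal R_T(X)=\Omega(\sqrt T)$.

For (b), we may take the unit ball. Let $e,f$ be coordinate vectors, and let $q'=q/(q-1)$. Then $H(s)=(1+|s|^{q'})^{1/q'}$, so $TD_T$ has order $T^{1-q'/2}=T^{(q-2)/(2q-2)}$.

It remains to check curvature. For $x,u$ in the unit ball, Clarkson's inequality gives $\|(x+u)/2\|_q^q\le1-\|(x-u)/2\|_q^q$. If $n$ is normal at $x$, then $\langle n,x\rangle=\|n\|_{q'}$. Applying Hölder's inequality to $\langle n,(x+u)/2\rangle$ yields
$$\langle n,x-u\rangle\ge\frac{2^{1-q}}q\,\|n\|_{q'}\,\|x-u\|_q^q .$$
Equivalence of norms on $\mathbb R^d$ gives (1) with some $\kappa>0$. ∎
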